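\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}

\title{Sum-of-Squares Lower Bounds of Every Polynomial Order\\ for Sparse Eigenvalue Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a small restricted perturbation error, the analogue for eigenvectors of the restricted isometry property, is enough for convex relaxation to recover a $k$-sparse eigenvector. In the standard random models it is, once the error is small on sets of about $k^2$ coordinates. We prove that in general no polynomial order is enough, at any fixed level of the sum-of-squares hierarchy. For every level and every $C$ we construct a projection matrix whose largest $k^C$-sparse eigenvalue is at most $k^{-c}$, while the relaxation of its $k$-sparse eigenvalue problem has value at least $1-k^{-c}$. In particular, these relaxations cannot be rounded to $\mathrm{poly}(k)$-sparse vectors within any constant factor. As an application, we obtain well-conditioned sparse PCA instances on which the relaxation misses the principal component and the truncated power method recovers it.
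\end{abstract}

\section{Introduction}

For a symmetric $p\times p$ matrix $A$, the largest $k$-sparse eigenvalue is
\begin{equation}\label{eq:problem}
\lmax(A,k)=\max\{x^\top Ax:\ \|x\|=1,\ \|x\|_0\le k\}.
\end{equation}
In sparse principal component analysis (sparse PCA), one observes
\begin{equation}\label{eq:model}
A=\bar A+E
\end{equation}
and wants the leading eigenvector $\bar x$ of $\bar A$, which is $k$-sparse. Yuan and Zhang \cite{YZ} measured the noise by its \emph{restricted perturbation error} $\rho(E,s)$, the largest spectral norm of an $s\times s$ principal submatrix of $E$. They put it forward as the counterpart of the restricted isometry property (RIP) of compressed sensing. Their truncated power method estimates $\bar x$ to within $O(\rho(E,s))$, with $s$ proportional to $k$, provided that it starts from a good initial vector.

In compressed sensing no initial vector is needed, because RIP of order $O(k)$ makes a convex relaxation succeed \cite{CT}. It is natural to ask what order $s$ does the same for \eqref{eq:problem}. The available evidence points to $s\approx k^2$. With $n$ samples, $\rho(E,s)$ is small for $s$ up to about $n/\log p$. The semidefinite relaxation of \cite{dA} succeeds when $n\gtrsim k^2\log p$ \cite{Vu}, and the planted clique hypothesis rules out a smaller exponent \cite{BR,BB}. The lower bounds for this relaxation \cite{KNV} and for the sum-of-squares (SOS) hierarchy \cite{MW,HKP,PR} stop at the same point. They use random matrices in which about $k^2$ coordinates do attain the value that the relaxation claims.

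Less is known for arbitrary matrices. Chan, Papailiopoulos and Rubinstein \cite{CPR} give integrality gaps against $k$-sparse vectors. Chowdhury et al.\ \cite{CDWZ} round the semidefinite relaxation to about $k^2$ coordinates, with a loss that depends on the computed solution. The best general guarantee that we know with relaxed sparsity is due to Iakovidis and Pensia \cite{IP}. For positive semidefinite $A$, they approximate \eqref{eq:problem} within a constant factor using $k^{O(\log k)}$ coordinates.

This paper shows that the quadratic rule is false, and that no other polynomial can replace it. At every fixed level of the SOS hierarchy and for every $C$, the relaxation can be misled by a perturbation whose restricted error of order $k^C$ is polynomially small. To our knowledge, no gap of this kind was known for any $C>2$, even for the basic semidefinite relaxation. The proof turns a separation between two notions of polynomial degree into a separation between two notions of sparsity. It then lifts the resulting matrix to a solution of the hierarchy.

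The failure is not caused by the difficulty of the estimation task. On the same instances, the truncated power method with restarts succeeds using $O(k^2)$ coordinates.

\subsection{Notation}

We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the number of nonzero entries, and $e_j$ for a standard basis vector. For a matrix, $\rho(A)$ is the spectral norm, $\|A\|_1=\sum_{ij}|A_{ij}|$, and $A_F$ is the principal submatrix indexed by $F$. Thus $\rho(A,s)=\max_{|F|\le s}\rho(A_F)$. A function on $\{\pm1\}^n$ has the expansion $f(y)=\sum_T\hat f(T)\prod_{i\in T}y_i$. Its degree is the largest $|T|$ with $\hat f(T)\ne0$, and $\E f$ is its mean under the uniform distribution.

\subsection{Paper Organization}

Section~\ref{sec:methods} defines the relaxations and the algorithm. Section~\ref{sec:analysis} states the results, Section~\ref{sec:apps} gives applications, and Section~\ref{sec:conclusion} concludes. The two theorems are proved in the appendices.

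\section{Sum-of-Squares Relaxations and the Truncated Power Method}\label{sec:methods}

With selector variables $z_i$, the constraints of \eqref{eq:problem} become
\begin{equation}\label{eq:constraints}
z_i^2=z_i,\qquad z_ix_i=x_i,\qquad \|x\|^2=1,\qquad \textstyle\sum_iz_i\le k .
\end{equation}

\begin{definition}
A level-$\ell$ pseudo-expectation is a linear functional $\pE$ on polynomials in $(x,z)$ of degree at most $2\ell+1$ such that $\pE 1=1$, $\pE$ vanishes on multiples of the equality constraints in \eqref{eq:constraints}, and
\[
\pE g^2\ge0,\qquad \pE\big[(k-\textstyle\sum_iz_i)g^2\big]\ge0\qquad\text{whenever }\deg g\le\ell .
\]
We denote by $\SOS_\ell(A,k)$ the supremum of $\pE[x^\top Ax]$ over such functionals.
\end{definition}

This is a semidefinite program of size $p^{O(\ell)}$, and $\SOS_\ell(A,k)\ge\lmax(A,k)$.

\begin{remark}\label{rem:sdp}
For $\ell\ge2$, the matrix $X=\pE[xx^\top]$ is feasible for the relaxation of \cite{dA},
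\begin{equation}\label{eq:sdp}
\max\{\Tr(AX):\ X\succeq0,\ \Tr X=1,\ \|X\|_1\le k\}.
\end{equation}
Indeed, $\pE(x_iz_j\pm x_jz_i)^2\ge0$ gives $2|X_{ij}|\le\pE[x_i^2z_j+x_j^2z_i]$, and we sum over $i,j$. Our lower bound therefore covers \eqref{eq:sdp}.
\end{remark}

We compare these relaxations with the iteration of \cite{YZ}, restarted from every coordinate as in Kumar et al.\ \cite{KSTZ}.

\medskip
\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1: Truncated power method with restarts.}\\
\emph{Input:} a symmetric matrix $A$, a cardinality $s$ and a number of steps $T$.
\begin{enumerate}
\item For each $j$, set $x_0=e_j$. For $t=1,\dots,T$, obtain $x_t$ by keeping the $s$ entries of $Ax_{t-1}$ that are largest in absolute value and normalizing. If $Ax_{t-1}=0$, put $x_t=x_{t-1}$.
\item Among all sets $F=\supp(x_{t-1})\cup\supp(x_t)$ from these runs, choose one that maximizes $\lmax(A_F)$.
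\end{enumerate}
\emph{Output:} a unit leading eigenvector $\hat x$ of $A_F$, extended by zeros.}}

\section{Sparse Recovery Analysis}\label{sec:analysis}

We use the model \eqref{eq:model} under the following condition.

\begin{assumption}\label{ass}
The largest eigenvalue $\lambda>0$ of $\bar A$ has a unit eigenvector $\bar x$ with $\|\bar x\|_0\le k$. All other eigenvalues have absolute value at most $\lambda-\Delta\lambda$, where $\Delta\lambda>0$.
\end{assumption}

If $\rho(E,k)$ is much smaller than $\Delta\lambda$, the exact solution of \eqref{eq:problem} is close to $\pm\bar x$. For a relaxation to inherit this property, it must assign a small value to noise that is small on all sparse vectors. Our main result says that it need not do so.

\begin{theorem}\label{thm:main}
For all integers $\ell,C\ge1$ there is $c>0$ such that the following holds for every sufficiently large $k$. There is an orthogonal projection matrix $P$, of dimension $p\le k^{1/c}$, with
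\[
\rho(P,k^C)\le k^{-c}\qquad\text{and}\qquad \SOS_\ell(P,k)\ge1-k^{-c}.
\]
\end{theorem}

\begin{remark}
Both quantities always lie in $[0,1]$. The range of $P$ is almost orthogonal to every $k^C$-sparse vector, yet the relaxation reports that it almost contains a $k$-sparse one. Hence any procedure that rounds a level-$\ell$ solution to a $k^C$-sparse vector must lose a factor polynomial in $k$ against the value of the relaxation, whatever its running time.
\end{remark}

\begin{remark}
The theorem is unconditional and the matrices are deterministic. The constant $c$ given by the proof is extremely small, so the result concerns what can be guaranteed and says little about instances of practical size.
\end{remark}

The construction starts from a bounded function $a$ on the Boolean cube that oscillates at a very high frequency. Despite this, there is a \emph{nonnegative} polynomial $f$ of much lower degree that puts almost all of its mass where $a\approx1$. We substitute commuting Hadamard-type matrices for the variables, so that degree becomes the logarithm of sparsity. Then $f$ becomes a sparse positive semidefinite matrix, which the relaxation accepts as a solution. Actual sparse vectors cannot follow the oscillation of $a$, and see only its small mean.

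The next result describes two situations in which order $k^2$ is enough for Algorithm 1.

\begin{theorem}\label{thm:tpower}
Let $\varepsilon\in(0,1)$, $s\ge16k^2/\varepsilon^2$ and $T>2\varepsilon^{-1}\ln k$.
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{ass} holds, $A\succeq0$, and $|v^\top E\bar x|\le\varepsilon\lambda/(4\sqrt k)$ for all $s$-sparse unit vectors $v$. Then
\[
1-(\hat x^\top\bar x)^2\le\frac{\varepsilon\lambda+\rho(E,2s)}{\Delta\lambda}.
\]
\item[(b)] If $A$ has nonnegative entries, then $\hat x^\top A\hat x\ge(1-\varepsilon)\lmax(A,k)$.
\end{enumerate}
\end{theorem}

We include Theorem~\ref{thm:tpower} for comparison. Its short proof adapts the overlap argument of \cite{YZ,KSTZ}, and part (b) is in the spirit of the truncated iterations used for local graph problems \cite{ST,An}. What matters here is that $\bar x$ need not be the leading eigenvector of $A$.

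\section{Applications}\label{sec:apps}

\subsection{Sparse PCA}

Fix $\ell\ge2$, $C\ge3$ and $\varepsilon\in(0,1)$, and take $P$ from Theorem~\ref{thm:main}. Add $k$ new coordinates, let $\bar x$ equal $1/\sqrt k$ on them and zero elsewhere, and put
\[
\bar A=I+\tfrac12\bar x\bar x^\top,\qquad E=0\oplus P .
\]
This is a spiked covariance with $\Delta\lambda=1/2$ and $\rho(E,k^C)\le k^{-c}$. The observed matrix satisfies $I\preceq A\preceq2I$.

\begin{corollary}\label{cor}
For all sufficiently large $k$, the following hold for this matrix $A$.
\begin{enumerate}
\item[(a)] Every optimal level-$\ell$ solution satisfies $\pE\sum_{i\in\supp(\bar x)}x_i^2\le2k^{-c}$.
\item[(b)] Every optimal solution of \eqref{eq:sdp} vanishes on $\supp(\bar x)$. This remains true if the radius $k$ is replaced by any radius at least one, or the constraint is replaced by any nonnegative multiple of $\|X\|_1$ as a penalty.
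\item[(c)] Algorithm 1 with $s=\lceil16k^2/\varepsilon^2\rceil$ and $T>2\varepsilon^{-1}\ln k$ gives $(\hat x^\top\bar x)^2\ge1-3\varepsilon-2k^{-c}$.
\end{enumerate}
\end{corollary}

\begin{proof}
A solution with mass $\mu$ on $\supp(\bar x)$ has value at most $2-\mu/2$, while the optimum is at least $2-k^{-c}$. This gives (a). Since $E\bar x=0$, Theorem~\ref{thm:tpower} gives (c).

For (b), Remark~\ref{rem:sdp} provides $X_*$ feasible for \eqref{eq:sdp} with $v=\Tr(PX_*)>1/2$. As $P\succeq0$, some diagonal entry satisfies $P_{jj}\ge v/k$. Suppose that the block of a solution $X$ on $\supp(\bar x)$ has trace $\mu>0$ and $\ell_1$ norm $\mu t$, where $t\ge1$. This block contributes at most $\mu\min(1,t/k)/2$ to $\Tr((A-I)X)$. Choose $\alpha\in[0,1]$ with $1-\alpha+\alpha k=\min(t,k)$. Set the rows and columns in $\supp(\bar x)$ to zero, and add $\mu((1-\alpha)e_je_j^\top+\alpha X_*)$ to the other block. The trace is unchanged and the $\ell_1$ norm does not increase. The added term contributes at least $\mu v\min(1,t/k)$, so $X$ was not optimal.
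\end{proof}

Parts (a) and (c) are stable. Suppose that every entry of $A$ changes by at most $k^{-4}$ and $A$ stays positive semidefinite. By Remark~\ref{rem:sdp}, the objective value of each solution changes by at most $k^{-3}$, and Theorem~\ref{thm:tpower} still applies. Both conclusions therefore hold, up to $o(1)$ terms and with high probability, for the sample covariance of any number $n\ge k^9\log p$ of draws from $N(0,A)$. More data does not help the relaxation.

\subsection{Densest $k$-Subgraph Finding}

The second application in \cite{YZ} concerns adjacency matrices. If a graph has $k$ vertices that induce average degree $d$, Theorem~\ref{thm:tpower}(b) finds $O(k^2/\varepsilon^2)$ vertices that induce spectral radius at least $(1-\varepsilon)d$. This bounds the eigenvalue of the output and not its density. It shows that for nonnegative matrices, \eqref{eq:problem} has an approximation scheme with quadratic sparsity. By Theorem~\ref{thm:main}, no such guarantee for signed matrices can be proved by comparison with a fixed level of the hierarchy.

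\section{Conclusion and Future Work}\label{sec:conclusion}

A small restricted perturbation error determines the sparse eigenvector, just as RIP determines a sparse signal. Unlike RIP, it does not make the standard convex relaxations succeed, even at an arbitrary polynomial order and an arbitrary fixed level of the SOS hierarchy.

Our lower bound is for the hierarchy built on \eqref{eq:constraints}. It is not a hardness theorem for all efficient algorithms. We do not know whether some polynomial-time method recovers $\bar x$ whenever $\rho(E,\mathrm{poly}(k))$ is a small constant multiple of $\Delta\lambda$, without the condition on $E\bar x$ in Theorem~\ref{thm:tpower}. We also do not know the superpolynomial order at which the relaxations begin to succeed.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

Lemmas~\ref{lem:base}--\ref{lem:separation} construct a Boolean function of high frequency that is trapped between polynomials of low degree. Lemma~\ref{lem:rotation} bounds sparse eigenvalues. Lemmas~\ref{lem:path} and~\ref{lem:lift} construct pseudo-expectations. Lemma~\ref{lem:constant} combines them into a constant gap, which we then amplify.

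\subsection{Separating two notions of degree}

A \emph{$(d,\epsilon)$-sandwich} for a real function $F$ on the cube is a pair of polynomials $\varphi,\psi$ of degree at most $d$ with $|F-\varphi|\le\psi$ everywhere and $\E\psi\le\epsilon$; see \cite{Baz}. If $F$ takes values $\pm1$, its \emph{spectral sample} is the random set that equals $T$ with probability $\hat F(T)^2$.

We need a function whose spectral sample is much larger than its sandwich degree. The relation between degree in $L_p$ and in $L_2$ is studied in \cite{EI}, and the recent counterexample to heat smoothing \cite{HI} is a separation of a related kind. We require a pointwise polynomial bound on the error, and give a direct construction.

\begin{lemma}\label{lem:base}
Let $m$ be a multiple of $50$. There is a function $G_m:\{\pm1\}^{3m+1}\to\{\pm1\}$ with mean zero that has a $(1.48m,\,4e^{-m/500})$-sandwich. Its spectral sample has size at least $1.49m$ with probability at least $1-e^{-m/20000}$.
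\end{lemma}

\begin{proof}
Let $u_j$ be the indicator of $y_{j1}=y_{j2}=y_{j3}$. It has degree two and mean $1/4$. Put
\[
G_m=y_0\prod_{j=1}^m(1-2u_j).
\]
Since $1-2u_j=(1-y_{j1}y_{j2}-y_{j2}y_{j3}-y_{j1}y_{j3})/2$, the spectral sample has size $1+2\,\mathrm{Bin}(m,3/4)$. Hoeffding's inequality gives the last claim.

Let $d=0.74m$ and
\[
W(\zeta)=\prod_{j=1}^m\Big(\tfrac23+\zeta\big(\tfrac13-2u_j\big)\Big)=\sum_tW_t\zeta^t .
\]
Then $G_m=y_0W(1)$, and $W_t$ has degree at most $2t$ in $y$. Take $\varphi=y_0\sum_{t<d}W_t$. Cauchy's estimate gives
\begin{equation}\label{eq:cauchy}
|G_m-\varphi|\le2^{1-d}\operatorname*{avg}_{|\zeta|=2}|W(\zeta)| .
\end{equation}
For $|\zeta|=2$, put $h_0=|2+\zeta|/3\in[0,4/3]$ and $h_1=|2-5\zeta|/3\in[8/3,4]$. Then
\[
|W(\zeta)|=\sum_{T\subseteq\{1,\dots,m\}}h_0^{m-|T|}(h_1-h_0)^{|T|}\prod_{j\in T}u_j .
\]
The coefficients are nonnegative and sum to $h_1^m\le4^m$. The mean is $((3h_0+h_1)/4)^m$. Now $5h_0^2+h_1^2=16$, and $3h_0+\sqrt{16-5h_0^2}$ increases on $[0,4/3]$. Hence the mean is at most $(5/3)^m$.

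In each product with $|T|>d$, keep only the first $d$ factors. This gives a polynomial of degree at most $2d$ that dominates $|W(\zeta)|$. Its mean is at most $(5/3)^m+4^{m-d}\le2(5/3)^m$. Substituting it in \eqref{eq:cauchy} defines $\psi$. Since $\log_2(5/3)<0.737$, we get $\E\psi\le4\cdot2^{-0.003m}\le4e^{-m/500}$.
\end{proof}

Write $F\circ G$ for $F$ applied to copies of $G$ on disjoint sets of variables.

\begin{lemma}\label{lem:compose}
Suppose $F:\{\pm1\}^n\to[-1,1]$ has a $(d,\epsilon)$-sandwich with $\epsilon\le1$. Suppose $G$ takes values $\pm1$, has mean zero, and has a $(d',\epsilon')$-sandwich. Then $F\circ G$ has a sandwich of degree $dd'$ and error at most
\[
\epsilon+6\min\{2^n,(n+1)^d\}\big((1+\epsilon')^d-1\big).
\]
\end{lemma}

\begin{proof}
Let $(\varphi,\psi)$ be the multilinear sandwich of $F$, and $(\varphi_i,\psi_i)$ that of the $i$-th copy $G_i$. Since $|G_i|=1$,
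\[
\Big|\prod_{i\in T}G_i-\prod_{i\in T}\varphi_i\Big|\le R_T:=\prod_{i\in T}(1+\psi_i)-1 .
\]
Put $R=\sum_T(|\hat\varphi(T)|+|\hat\psi(T)|)R_T$. Then $\varphi(\varphi_1,\dots,\varphi_n)$ and $\psi(\varphi_1,\dots,\varphi_n)+R$ form a sandwich of degree $dd'$. The $G_i$ are independent uniform signs, so its error is at most $\epsilon+2\E R$. Finally $|\hat\varphi(T)|\le2$, $|\hat\psi(T)|\le1$, and $\E R_T\le(1+\epsilon')^d-1$ for $|T|\le d$.
\end{proof}

\begin{lemma}\label{lem:separation}
Fix $R\ge1$ and let $m\to\infty$ through multiples of $50$. There are functions $F:\{\pm1\}^{n_0}\to\{\pm1\}$ of mean zero, with $m\le d_0\le n_0\le m^{O(1)}$, that have a $(d_0,O(e^{-m/500}))$-sandwich and satisfy
\[
\sum_{|T|<Rd_0}\hat F(T)^2=o(1).
\]
\end{lemma}

\begin{proof}
Choose $h\ge1$ with $(1.49/1.48)^h\ge R$. Put $m_j=2000^{j-1}m$ and $F=G_{m_1}\circ(G_{m_2}\circ(\cdots\circ G_{m_h}))$. Apply Lemma~\ref{lem:compose} from the inside out. When $G_{m_j}$ is added, the inner error $O(e^{-m_{j+1}/500})=O(e^{-4m_j})$ is multiplied by $O(m_j8^{m_j})$. The new error is therefore $O(e^{-m_j/500})$. The final degree is $d_0=\prod_j(1.48m_j)$.

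When the inner function has mean zero, the spectral sample of a composition is obtained by drawing an outer sample, and then an independent inner sample for each of its elements. By a union bound, the spectral sample of $F$ has size at least $\prod_j(1.49m_j)\ge Rd_0$ with probability $1-o(1)$.
\end{proof}

\subsection{Bounding sparse eigenvalues}

The next lemma shows that many small rotations into dense directions make every sparse vector nearly orthogonal to its image. Its first step is the standard entropy conditioning argument, as in \cite{RT}.

\begin{lemma}\label{lem:rotation}
Let $\Phi$ be a real symmetric orthogonal matrix and let $0<\tau\le\delta\le1/6$. Suppose that for each index $o$ there is a real unit vector $w_o$ with $\|w_o\|_\infty\le\tau$ and $(w_o^\top\Phi e_o)^2\ge1-\delta$. If $\ln r\le\delta M/2$, then every real $r$-sparse unit vector $v$ satisfies
\[
\big|v^\top(e^{\mathrm i\theta\Phi})^{\otimes M}v\big|\le\frac{|\theta|\ln r}{\delta}+2\tau\sqrt{Mr}+4\sqrt\delta+e^{-M\sin^2\theta/16}.
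\]
\end{lemma}

\begin{proof}
Let $U=e^{\mathrm i\theta\Phi}=\cos\theta\,I+\mathrm i\sin\theta\,\Phi$. Draw an index $J=(J_1,\dots,J_M)$ with probability $v_J^2$. Its entropy is at most $\ln r$. Starting from $T=\emptyset$, add to $T$ any $i$ with $H(J_i\mid J_T)>\delta$. The process stops with $|T|\le(\ln r)/\delta\le M/2$. For $i\notin T$, let $o_i$ be the most likely value of $J_i$ given $J_T$. Then $\Pr(J_i\ne o_i)\le H(J_i\mid J_T)\le\delta$.

Replace the factors of $U^{\otimes M}$ indexed by $T$ with the identity, and call the result $W$. This costs at most $|T||\theta|$ in norm. The operator $W$ is block diagonal with respect to $J_T$, and we define the following operators block by block.

For $i\notin T$, let $Q_i$ act as $I-w_{o_i}w_{o_i}^\top$ on factor $i$, and let $\Pi=\prod_{i\notin T}Q_i$. Each fiber of $v$ has at most $r$ nonzero entries, so $\|(I-Q_i)v\|^2\le r\tau^2$. Thus $\|v-\Pi v\|\le\tau\sqrt{Mr}$, and
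\[
|v^\top Wv|\le2\tau\sqrt{Mr}+\|\Pi W\Pi v\| .
\]

Consider a single factor and drop its subscript. With $u=Q\Phi w_o$, we have
\[
(QUQ)^*(QUQ)=Q-\sin^2\theta\,uu^\top .
\]
Here $\|u\|\le1$ and $(u^\top e_o)^2\ge(\sqrt{1-\delta}-\tau)^2\ge1-3\delta\ge1/2$. Let $R_i$ be the orthogonal projection onto $u$ in factor $i$. It follows that
\[
\|\Pi W\Pi v\|^2\le v^\top\prod_{i\notin T}\big(I-\tfrac12\sin^2\theta\,R_i\big)v .
\]
The projection $R_i$ is within $\sqrt{3\delta}$ in norm of the projection onto $\{J_i=o_i\}$. Hence $\|(I-R_i)v\|^2\le(\sqrt{3\delta}+\sqrt\delta)^2\le8\delta$. The $R_i$ commute. By Markov's inequality, $v$ has squared norm at most $16\delta$ on the joint eigenspaces where more than half of them vanish. On the other eigenspaces at least $M/4$ of them equal one. Therefore $\|\Pi W\Pi v\|^2\le16\delta+e^{-M\sin^2\theta/8}$.
\end{proof}

\subsection{Lifting a sparse matrix to the hierarchy}

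Lifting theorems for the Boolean cube appear in \cite{MRX,Ku}. Our path sums resemble the sums over forests in \cite{Ku}. The additional difficulty here is to keep the number of active selectors bounded independently of the dimension.

We work modulo $z_i^2=z_i$ and $z_ix_i=x_i$. A basis consists of the monomials $x^\alpha z_B$, where $z_B=\prod_{i\in B}z_i$ and $B\cap\supp(\alpha)=\emptyset$. The \emph{support} of such a monomial is $\supp(\alpha)\cup B$. Reduction to this basis preserves the degree in $x$ and does not increase the total degree. Let $|g|$ be the Euclidean norm of the coefficients of $g$. In this subsection $L=\ell+2$, and implied constants depend only on $\ell$.

Let $X\succeq0$ be a $p\times p$ matrix with
\begin{equation}\label{eq:X}
X_{ii}=1,\qquad\rho(X)\le\Lambda,\qquad|X_{ij}|\le\tau\quad(i\ne j).
\end{equation}
Note that $\sum_jX_{ij}^2\le\Lambda$. For basis monomials of degree at most $2L$ that are quadratic in $x$, define
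\[
\cP[x_ix_jz_B]=\sum_{\text{orderings }(b_1,\dots,b_t)\text{ of }B}X_{ib_1}X_{b_1b_2}\cdots X_{b_tj}.
\]
We allow $i=j$, and $\cP[x_ix_j]=X_{ij}$. Set $\cP=0$ on all other basis monomials.

\begin{lemma}\label{lem:path}
If $g$ has degree at most $L$ and is homogeneous of degree one in $x$, then $\cP[g^2]\ge-O(\Lambda^{2L}\tau)\,|g|^2$.
\end{lemma}

\begin{proof}
Write $g=\sum g(i,U)\,x_iz_{U\setminus\{i\}}$, summed over pairs with $i\in U$ and $|U|\le L$. The weight of a path is the product of the entries of $X$ along it. Then $\cP[g^2]$ is the sum of $g(i,U)g(j,U')$ times the weight of a path from $i$ to $j$ that visits each element of $U\cup U'$ once. The path is closed if $i=j$.

Define a vector
\[
\Psi=\sum_{i,U}g(i,U)\sum_{\substack{\text{orderings }(u_1,\dots,u_t)\text{ of }U\\u_1=i}}X_{u_1u_2}\cdots X_{u_{t-1}u_t}\,e_{u_t}.
\]
A term of $\Psi^\top X\Psi$ consists of a path through $U$ ending at some $u$, a path through $U'$ ending at some $u'$, and the factor $X_{uu'}$. Call it a \emph{main term} if $U\cap U'=\emptyset$, or if $U\cap U'=\{u\}$ and $u=u'$. The main terms are exactly the terms of $\cP[g^2]$ whose path runs through all of $U$ and then all of $U'$, sharing at most the junction. Since $\Psi^\top X\Psi\ge0$, it suffices to bound the other terms in both sums.

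We group these terms by their shape, that is, by the unlabelled paths together with the membership of each vertex in $U$ and $U'$. There are $O(1)$ shapes. For each shape, we view the coefficients as functions of ordered tuples of labels, equal to zero on tuples with a repetition. These functions have norm $O(|g|)$.

We use the following estimate. Consider a multigraph on $n$ vertices whose edges carry off-diagonal entries of $X$, and call some vertices \emph{fixed}. Suppose that one edge can be deleted so that every vertex is still connected to a fixed vertex. Let $G,G'$ be functions of the fixed labels and of complementary subsets of the other labels. Then
\begin{equation}\label{eq:spare}
\sum_{\text{labels}}|G|\,|G'|\,|\text{weight}|\le\tau\Lambda^{n/2}\|G\|\|G'\| .
\end{equation}
To see this, hold the fixed labels constant. Bound the deleted edge by $\tau$, keep a spanning forest rooted at the fixed vertices, and bound all other edges by one. Summing from the leaves shows that the squared weights add up to at most $\tau^2\Lambda^n$. Now apply Cauchy--Schwarz, first over the free labels and then over the fixed ones.

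In a remaining term of $\Psi^\top X\Psi$, fix the nonempty set $U\cap U'$. If $u\ne u'$, delete the edge $uu'$. Otherwise $|U\cap U'|\ge2$, and we delete an edge of the first path lying between two fixed vertices. In a closed path of $\cP[g^2]$ with at least two vertices, fix $U\cap U'$ and delete any edge. In all these cases \eqref{eq:spare} applies.

It remains to treat the open paths in $\cP[g^2]$. Let $v$ be the first vertex of the path that lies in $U'$, and $v'$ the last that lies in $U$. Unless the term is a main term, $v$ strictly precedes $v'$. Put entries of $X-I$ on the edges. For the moment, drop the requirement that labels in $U\setminus U'$ differ from labels in $U'\setminus U$.

The vertices before $v$ belong only to $U$. Sum them out one at a time, starting from $i$. Each summation applies $X-I$ to one argument of the first coefficient function, possibly followed by restriction to a diagonal. It therefore increases the norm by a factor of at most $\Lambda$. The result is a function $G$ of $v$ and of the remaining labels of $U$. In the same way, summing out the vertices after $v'$ gives a function $G'$ of $v'$ and of the remaining labels of $U'$. Fix $v$, $v'$ and $U\cap U'$. What is left is a path with at least one edge and with both ends fixed. By \eqref{eq:spare}, the total is $O(\Lambda^{2L}\tau)|g|^2$.

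This bound holds for any two coefficient functions of norm $O(|g|)$. Each dropped requirement can be written as $\mathbf 1[a\ne b]=1-\E[\sigma_a\sigma_b]$, with independent random signs $\sigma_1,\dots,\sigma_p$. The signs can be absorbed into the two functions, so restoring all requirements costs a factor of at most $2^{L^2}$.
\end{proof}

The following is our main lemma.

\begin{lemma}\label{lem:lift}
There is $K$, depending only on $\ell$, with the following property. Let $X\succeq0$ satisfy \eqref{eq:X} and let $\eta\in(0,1/2)$. Suppose there is a family of nonempty index sets, called blocks, such that:
\begin{itemize}
\item each block has at most $b$ elements, and each index lies in exactly $D$ blocks;
\item every set of at most $2L$ indices that is connected in the graph $\{X_{ij}\ne0\}$ lies in a block.
\end{itemize}
If $KD\Lambda^{2L}\tau\le\eta$, then there are integers $N$ and $k\le(bD/\eta)^K$ such that, for every $A\succeq0$,
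\[
\SOS_\ell\big((I_N\otimes A)\oplus0,\;k\big)\ge(1-2\eta)\,\Tr(AX)/p .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a distribution that controls coefficients.} For a block $\beta$, draw $w$ uniformly from $[1/3,2/3]$. Given $w$, let $z_i$ for $i\in\beta$ be independent Bernoulli$(w)$ variables. Put $x_i=z_i\gamma_i$, with $\gamma_i$ independent and uniform on $[-\sqrt6,\sqrt6]$. Set $x_i=z_i=0$ outside $\beta$. Write $\E_\beta$ for this expectation, and put
\[
\cG=\frac1D\sum_\beta\E_\beta,\qquad\|g\|_\cG^2=\cG[g^2].
\]
Then $\cG[xx^\top]=I$ and $\cG[1]\le p$. Let $g_\beta$ be the part of $g$ made of monomials supported in $\beta$. We claim that if $\deg g\le L$ and $g$ is homogeneous in $x$, then
\begin{equation}\label{eq:coeff}
|g_\beta|^2\le O(1)\,\E_\beta g^2 .
\end{equation}

First let $h$ be a multilinear polynomial in $(z_i)_{i\in\beta}$ of degree at most $L$. Its coefficient of $z_B$ is $\pi_B(0)$, where $\pi_B(w)=\E[\partial_Bh\mid w]$ is a polynomial in $w$ of degree at most $L$. By equivalence of norms on such polynomials, $\pi_B(0)^2\le O(1)\,\E\,\pi_B(w)^2$. Moreover, $(w(1-w))^{|B|/2}\pi_B(w)$ is the $w$-biased Fourier coefficient of $h$ at $B$. Parseval's identity gives $|h|^2\le O(1)\E_\beta h^2$.

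In general, write $g_\beta=\sum_\alpha x^\alpha h_\alpha(z)$, where $h_\alpha$ does not involve the indices in $\supp(\alpha)$. Project onto the products of Legendre polynomials in $\gamma$ of top total degree. This gives $\sum_\alpha\E_\beta[z_{\supp(\alpha)}h_\alpha^2]\le O(1)\E_\beta g^2$. Each summand is at least $3^{-L}\E_\beta h_\alpha^2$, which proves \eqref{eq:coeff}.

The functional $\cP$ vanishes on monomials whose support lies in no block. We may therefore discard such monomials from $g$ before applying Lemma~\ref{lem:path}. With \eqref{eq:coeff} and $K$ large, we obtain
\begin{equation}\label{eq:almost}
\cP[g^2]\ge-\tfrac\eta4\|g\|_\cG^2
\end{equation}
for $g$ as in that lemma. We also need a crude bound. Let $g,h$ be homogeneous in $x$ and of degree at most $L$, and let $Y$ be one of $1$, $\|x\|^2$ and $\sum_iz_i$. A block supports $O(b^L)$ monomials of degree at most $L$, and $\cP$ is $O(1)$ on every monomial. Hence
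\begin{equation}\label{eq:crude}
|\cP[Ygh]|\le O(b^{L+1})\sum_\beta|g_\beta||h_\beta|\le\Gamma_0\|g\|_\cG\|h\|_\cG,\qquad\Gamma_0=O(Db^{L+1}).
\end{equation}

\emph{Step 2: all degrees in $x$.} Put $\Gamma=8(L+\Gamma_0/\eta)$ and $c_j=\eta\Gamma^{(j-1)^2}$. Define $\nu=\cP+c_j\cG$ on polynomials that are homogeneous of degree $2j$ in $x$, and $\nu=0$ in odd degrees. Let $\deg g\le L$, and write $g=\sum_jg_j$ with $g_j$ homogeneous of degree $j$ in $x$. Then
\[
\nu[g^2]=\sum_{j\equiv j'\ (\mathrm{mod}\ 2)}c_{(j+j')/2}\,\cG[g_jg_{j'}]+\cP[g_1^2]+2\cP[g_0g_2].
\]
For $|j-j'|\ge2$ we have $c_{(j+j')/2}\le\sqrt{c_jc_{j'}}/\Gamma$. Also $c_1=\eta$ and $c_0=c_2=\eta\Gamma$. By \eqref{eq:almost} and \eqref{eq:crude},
\begin{equation}\label{eq:positive}
\nu[g^2]\ge\Big(1-\frac L\Gamma-\frac14-\frac{\Gamma_0}{\eta\Gamma}\Big)\sum_jc_j\|g_j\|_\cG^2\ge\frac\eta2\sum_j\|g_j\|_\cG^2 .
\end{equation}
Under each $\E_\beta$, both $\|x\|^2$ and $\sum_iz_i$ are at most $6b$. Together with \eqref{eq:crude} and \eqref{eq:positive}, this gives an integer $B\le(bD/\eta)^{O(1)}$ such that
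\begin{equation}\label{eq:bounded}
|\nu[Yg^2]|\le B\,\nu[g^2]\qquad\text{for }Y\in\{\|x\|^2,\textstyle\sum_iz_i\},\ \deg g\le L .
\end{equation}
Let $\pE_1=\nu/\nu[1]$. Since $\nu[xx^\top]=X+\eta I$ and $\nu[1]\le\eta\Gamma p$, we have $\mu:=\pE_1\|x\|^2\ge1/\Gamma$.

\emph{Step 3: the global constraints.} Take $N$ disjoint copies of the variables, with the product functional $\pE_N$. Let $V$ be the Euclidean space of polynomials of degree at most $L$ in one copy, with inner product $\pE_1[gh]$, modulo null vectors. Let $Q$ be the projection in $V$ orthogonal to the unit vector $1$. By \eqref{eq:bounded}, the form $\pE_1[(\|x\|^2-\mu)gh]$ is given by a symmetric operator $O$ with $\rho(O)\le2B$ and $\langle1,O1\rangle=0$. For $\xi\in(0,1]$ it follows that
\[
\pm O\preceq\xi I+(6B^2/\xi)\,Q .
\]
A monomial of degree at most $L$ involves at most $L$ copies. On polynomials of that degree, viewed in $V^{\otimes N}$, the sum of the $N$ copies of $Q$ is therefore at most $L$. Taking $\xi=N^{-1/2}$, and now writing $x$ for the whole vector, we get
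\[
\big|\pE_N[(\|x\|^2-N\mu)g^2]\big|\le7LB^2\sqrt N\;\pE_Ng^2\qquad(\deg g\le L).
\]
Choose $N=\lceil(14LB^2\Gamma/\eta)^2\rceil$ and $k=2NB+1$. Rescale $x$ by $\sqrt{(1-\eta)/(N\mu)}$, and put $Z=1-\|x\|^2$ and $S=k-1-\sum_iz_i$. For $\deg g\le L$ we then have
\[
|\pE_N[(Z-\eta)g^2]|\le\tfrac\eta2\,\pE_Ng^2,\qquad|\pE_N[(S-(k-1))g^2]|\le\tfrac{k-1}2\,\pE_Ng^2 .
\]
The same bounds hold for the associated symmetric bilinear forms. Let $\deg h\le\ell=L-2$, and use the seminorm $\|h\|_N^2=\pE_Nh^2$. Testing against $(Z-\eta)h$ and $(S-(k-1))h$ gives
\[
\|Zh-\eta h\|_N\le\tfrac\eta2\|h\|_N,\qquad\|Sh-(k-1)h\|_N\le\tfrac{k-1}2\|h\|_N .
\]
If $\|h\|_N>0$, both $Zh$ and $Sh$ make an angle of at most $30^\circ$ with $h$. Otherwise all three are null. In either case,
\begin{equation}\label{eq:four}
\pE_N[h^2],\quad\pE_N[Zh^2],\quad\pE_N[Sh^2],\quad\pE_N[SZh^2]\quad\text{are nonnegative}.
\end{equation}

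Finally, add one coordinate $(x_0,z_0)$. Substitute $z_0=1$ and $x_0^2=Z$, and define $\pE[h_0+x_0h_1]=\pE_N[h_0]$. All equality constraints now hold. Both required inequalities follow from \eqref{eq:four}, because the even part of $(h_0+x_0h_1)^2$ is $h_0^2+Zh_1^2$. The objective value is
\[
\frac{1-\eta}{(1+\eta)p}\,\Tr\big(A(X+\eta I)\big)\ge(1-2\eta)\,\Tr(AX)/p.\qedhere
\]
\end{proof}

\subsection{The gap}

\begin{lemma}\label{lem:constant}
For all $\ell,C$ and $\eta\in(0,1/20)$, there are arbitrarily large $k$ and orthogonal projections $P$ with $\rho(P,k^C)\le14\eta$ and $\SOS_\ell(P,k)\ge1-10\eta$.
\end{lemma}

\begin{proof}
\emph{Constants depending only on $\eta$.} Choose $J_0$ so that $a(t)=\cos^{2J_0}(t/2)$ has mean at most $\eta$ over a period. Thus $a(t)=\sum_{|j|\le J_0}a_je^{\mathrm ijt}$, with $a_j\ge0$, $\sum_ja_j=1$ and $a_0\le\eta$. Choose $\omega$ with $e^{-\omega^2/16}\le\eta$, and let $\gamma\sim N(0,\omega^2)$.

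As $J\to\infty$, the weight $\kappa(t)=\cos^{2J}(t/2)$ concentrates near $2\pi\mathbb Z$, where $a=1$. Fix $J$ so that
\[
\E[(1-a(\gamma))\kappa(\gamma)]\le\eta\bar\kappa,\qquad\bar\kappa:=\E\kappa(\gamma).
\]
For any $M$, put $\theta=\omega/\sqrt M$. Since $|\kappa^{(j)}|\le J^j$, Taylor's theorem gives a sandwich for $\kappa(\theta\sum_{i\le M}y_i)$ of any even degree $d_1$, with $\psi=(J\theta\sum_iy_i)^{d_1}/d_1!$. Comparison with Gaussian moments gives
\[
\E\psi\le\frac{(J^2\omega^2/2)^{d_1/2}}{(d_1/2)!}.
\]
Fix $d_1$ so that this is at most $\eta\bar\kappa/2$.

\emph{The polynomial.} Let $R$ be a constant to be chosen below. Take $F,n_0,d_0$ from Lemma~\ref{lem:separation}, with $m\to\infty$. Set
\[
q=2^{md_0},\qquad r=q^{Rd_0/2},\qquad M=\lceil\ln r\rceil^3,\qquad n=Mn_0,\qquad d=d_1d_0 .
\]
Then $n=m^{O(1)}$, and so $(n+1)^d=q^{o(1)}$. On $\{\pm1\}^n$, let $\Theta$ be $\theta$ times the sum of $M$ copies of $F$. By Lemma~\ref{lem:compose}, $\kappa(\Theta)$ has a sandwich $(\varphi,\psi)$ of degree $d$ and error $\eta\bar\kappa/2+o(1)$. Put $f=(\varphi+\psi)/\E[\varphi+\psi]$. We have $\kappa(\Theta)\le\varphi+\psi\le\kappa(\Theta)+2\psi$, and $\Theta$ tends to $\gamma$ in law. For large $m$, therefore,
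\begin{equation}\label{eq:f}
f\ge0,\qquad\E f=1,\qquad\deg f\le d,\qquad\E[a(\Theta)f]\ge1-3\eta .
\end{equation}

\emph{The matrices.} Let $H$ be the symmetric orthogonal Walsh--Hadamard matrix of order $q$. Let $Y_i$ act as $\left(\begin{smallmatrix}0&H\\H&0\end{smallmatrix}\right)$ on factor $i$ of $(\mathbb R^{2q})^{\otimes n}$. These are commuting symmetric involutions. For a function $g$ on the cube, the eigenvalues of
\[
g(Y)=\sum_T\hat g(T)\prod_{i\in T}Y_i
\]
are the values of $g$. An entry of $\prod_{i\in T}Y_i$ can be nonzero only if its row and column indices differ in exactly the factors in $T$. Such a nonzero entry has absolute value $q^{-|T|/2}$. In particular, the diagonal entries of $g(Y)$ equal $\E g$.

Put $p=(2q)^n$, $A=a(\Theta(Y))$ and $X=f(Y)$. By \eqref{eq:f}, we have $0\preceq A\preceq I$, $X\succeq0$ and $\Tr(AX)/p\ge1-3\eta$.

\emph{Sparse vectors have small value.} Let $\Phi=F(Y)$, acting on $n_0$ factors. Then
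\[
A=\sum_{|j|\le J_0}a_j\,(e^{\mathrm ij\theta\Phi})^{\otimes M}.
\]
The column $\Phi e_o$ is the sum of the vectors $\hat F(T)\prod_{i\in T}Y_ie_o$, which have disjoint supports. Let $w_o$ be the normalized part with $|T|\ge Rd_0$. For large $m$, Lemma~\ref{lem:rotation} applies with $\delta=\eta^2$ and $\tau=q^{-Rd_0/2}=1/r$. Its first two terms tend to zero, and $M\sin^2(j\theta)\to j^2\omega^2$. Hence
\[
\rho(A,r)\le a_0+4\eta+e^{-\omega^2/16}+o(1)\le7\eta .
\]

\emph{The relaxation has large value.} Since $|\hat f(T)|\le1$, the matrix $X$ satisfies \eqref{eq:X} with $\tau=q^{-1/2}$ and $\Lambda=(n+1)^d=q^{o(1)}$. Two indices joined by a nonzero entry of $X$ differ in at most $d$ factors. As blocks, take all sets obtained by letting $2Ld$ factors vary and fixing the others. Then $b=(2q)^{2Ld}$ and $D=\binom n{2Ld}=q^{o(1)}$. Thus $D\Lambda^{2L}\tau\to0$, and Lemma~\ref{lem:lift} applies.

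For large $m$, the sparsity given by that lemma is at most $k:=q^{3KLd}$. The value $\SOS_\ell$ is nondecreasing in the sparsity, so $A'=(I_N\otimes A)\oplus0$ satisfies
\[
\SOS_\ell(A',k)\ge1-5\eta,\qquad\rho(A',r)\le7\eta .
\]
The constants $K,L,d_1$ do not depend on $R$. We may therefore take $R=6CKLd_1$, which gives $r=k^C$. Let $P$ be the spectral projection of $A'$ for $[1/2,1]$. The lemma follows from $P\preceq2A'$ and $I-P\preceq2(I-A')$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}}

\smallskip\noindent
Let $\epsilon=2^{-14}$. Apply Lemma~\ref{lem:constant} with level $\ell+1$, exponent $8C$ and $\eta=2^{-18}$. We obtain a sparsity $k_0$, a projection $P_0$ and a pseudo-expectation $\pE_0$ such that
\[
r_0:=k_0^{8C}\ge\epsilon^{-2},\qquad\rho(P_0,r_0)\le\epsilon,\qquad\pE_0[x^\top P_0x]\ge1-\epsilon .
\]
These objects are now fixed. Given a large $k$, let $t$ be the largest even integer with $k_0^t\le k$. Then $k\le k_0^{2t}$ and $k^C\le r_0^{t/4}$. On the $t$-fold tensor power of the space, let $P$ project onto the joint eigenspaces where at least $t/2$ of the $t$ copies of $P_0$ equal one.

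Take $t$ independent copies of $\pE_0$, and substitute $x=x^{(1)}\otimes\cdots\otimes x^{(t)}$ and $z=z^{(1)}\otimes\cdots\otimes z^{(t)}$. The equality constraints are preserved. A polynomial of degree $\ell$ becomes one of degree at most $\ell$ in each copy, so squares remain nonnegative. In each copy,
\[
0\le\pE_0\big[(\textstyle\sum_iz_i)g^2\big]\le k_0\,\pE_0g^2\qquad(\deg g\le\ell),
\]
where the first inequality uses $z_i=z_i^2$ and level $\ell+1$. Tensoring these inequalities gives the cardinality constraint with $k_0^t\le k$. The objective value is the probability of at least $t/2$ successes in $t$ independent trials, each failing with probability at most $\epsilon$. Thus
\[
\SOS_\ell(P,k)\ge1-2^t\epsilon^{t/2}\ge1-2^{-t}.
\]

For the other bound, recall that for a projection $\Pi$, the quantity $\rho(\Pi,s)$ is the largest squared norm that a unit vector in its range can have on $s$ coordinates. Define $\delta\in(0,1]$ by $r_0^{-\delta/2}=\epsilon$, and put $\sigma=2+\delta$. A unit vector $v$ in the range of $P_0$ has squared norm at most $\epsilon$ on its $r_0$ largest entries. Its other entries are at most $r_0^{-1/2}$ in absolute value. Hence $\|v\|_\sigma^\sigma\le2\epsilon$.

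By Minkowski's inequality, the $\ell_2\to\ell_\sigma$ operator norm is submultiplicative under tensor products, and it equals one for the identity. For $|T|=t/2$, let $\Pi_T$ act as $P_0$ on the factors in $T$ and as the identity elsewhere. A unit vector $v$ in its range then satisfies $\|v\|_\sigma^\sigma\le(2\epsilon)^{t/2}$. By H\"older's inequality, its squared norm on at most $r_0^{t/4}$ coordinates is at most
\[
\big(r_0^{\delta t/8}(2\epsilon)^{t/2}\big)^{2/\sigma}=(4\epsilon)^{t/(2\sigma)}\le4^{-t}.
\]
Since $P\preceq\sum_{|T|=t/2}\Pi_T$, we get $\rho(P,k^C)\le2^{-t}$. Finally, $2^{-t}\le k^{-1/(2\log_2k_0)}$, and the dimension of $P$ is bounded by a fixed power of $k$. A sufficiently small $c$ therefore gives the theorem. \qed

\section{Proof of Theorem~\ref{thm:tpower}}

In case (b), let $\lambda=\lmax(A,k)$, which we may assume is positive. Let $\bar x$ be a nonnegative unit Perron vector of a best principal submatrix. Then $A\bar x\ge\lambda\bar x$ entrywise, and all iterates are nonnegative. In case (a), choose the sign of $\bar x$ so that an entry of largest absolute value is positive.

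Consider the run that starts at a largest entry of $\bar x$, and put $a_t=\bar x^\top x_t$. Then $a_0\ge1/\sqrt k$. In both cases, as long as $a_{t-1}\ge1/\sqrt k$,
\[
\bar x^\top Ax_{t-1}\ge(1-\varepsilon/4)\lambda a_{t-1}>0 .
\]
Suppose that every set $F$ in this run has $\lmax(A_F)<(1-\varepsilon)\lambda$. Since $A$ is positive semidefinite or nonnegative, $\rho(A_F)=\lmax(A_F)$. The truncated vector therefore has norm $\nu_t=x_t^\top Ax_{t-1}<(1-\varepsilon)\lambda$. Each discarded entry is at most $\nu_t/\sqrt s$ in absolute value, and $\|\bar x\|_1\le\sqrt k$. Thus
\[
a_t\ge\frac{\bar x^\top Ax_{t-1}}{\nu_t}-\sqrt{\frac ks}\ge\Big(\frac{1-\varepsilon/4}{1-\varepsilon}-\frac\varepsilon4\Big)a_{t-1}\ge\Big(1+\frac\varepsilon2\Big)a_{t-1}.
\]
This gives $a_T>1$, which is impossible. Hence $\hat x^\top A\hat x\ge(1-\varepsilon)\lambda$, which proves (b). Part (a) follows on combining this with
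\[
\hat x^\top A\hat x\le\lambda-\Delta\lambda\big(1-(\hat x^\top\bar x)^2\big)+\rho(E,2s).
\]
\qed

\end{document}
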